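# Pearl's conjecture with invertible production functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gunsilius (2018, 2021) shows that the validity of an instrument for a continuous treatment cannot be tested, even if the first stage is invertible in its unobservable. We determine how much of this survives when the outcome equation is invertible as well. Suppose that treatment and outcome have conditional densities, that the instrument has at most finitely many atoms, and that the first-stage densities are positive and differ across atoms. Then every outcome distribution is compatible with a valid instrument and two invertible, measurable production functions if and only if the instrument takes finitely many values and the first-stage densities are linearly independent. In that case the sharp bounds on the average treatment effect are trivial. Necessity of linear independence follows from an equality constraint on conditional entropies. We also show that requiring the unobservables to have a joint density makes an open set of distributions refutable with a three-valued instrument. With a relevant binary instrument, it refutes no distribution whose conditional outcome densities are positive.

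## 1 Introduction

Pearl (1995) conjectured that an instrumental variable model with a continuous treatment $X$ places no restriction on the law of the treatment and the outcome $Y$ given the instrument $Z$. Gunsilius (2018, 2021) establishes this in a stronger form, in which the first stage is invertible in its unobservable. Two questions follow: (i) does the conjecture still hold if the outcome equation is also invertible, and (ii) does invertibility of both equations say anything about causal effects?

Invertibility means that the response paths of different types never cross. It is implied by the monotonicity assumptions behind point identification in triangular models. Gunsilius (2018, section 4.2) explains those identification results by the absence of crossings, combined with further regularity.

This article answers both questions for variables with densities. Under Assumption 1 below, which asks for finitely many atoms of $Z$ and for positive first-stage densities that differ across atoms, the answer to (i) is as follows.

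| Invertible equations | Every outcome distribution can be generated |
|---|---|
| First stage | always (Gunsilius 2018, 2021) |
| Outcome equation | if and only if $Z$ takes finitely many values |
| Both | if and only if $Z$ takes finitely many values and the laws $P_{X\mid Z=z}$ are linearly independent |

The last row is the main result. Under its condition the answer to (ii) is negative: whatever the data, the potential outcomes can be placed arbitrarily close to any prescribed dose-response curve.

The production functions we construct are only measurable, and the joint law of their unobservables is singular with respect to the product of its marginals. Some singularity is unavoidable. If the unobservables have a joint density, the data must satisfy an instrumental inequality, and this inequality fails on an open set of distributions when $Z$ takes three values.

Section 2 gives the setting and the related work. Section 3 derives the testable implications of invertibility. Section 4 contains the main result, section 5 treats unobservables with a joint density, and section 6 concludes. Proofs are in the appendix. A running example, whose parts end with $\triangle$, illustrates the results.

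## 2 Formal setting and relation to the literature

A *model* is a system

$$Y=h(X,V),\qquad X=g(Z,U),\qquad Z\perp\!\!\!\perp (U,V), \tag{1}$$

where $g$ and $h$ are Borel. The variables $X,Y$ take values in $[0,1]$, and $Z,U,V$ take values in arbitrary standard Borel spaces. The potential outcomes are $Y_x=h(x,V)$.

Throughout, the law $P_z$ of $(X,Y)$ given $Z=z$ has a Lebesgue density $p_z(x)q_z(y\mid x)$, with both factors jointly Borel. We call $P_Z$ together with $(p_z)$ the *first stage*, and $(q_z)$ the *outcome distribution*.

**Definition 1** (Invertibility). *The function $g$ is invertible if $g(z,\cdot)$ is injective for every $z$, and $h$ is invertible if $h(x,\cdot)$ is injective for every $x$. A model is* doubly invertible *if both are.*

A Borel injection is a measure preserving isomorphism onto the law it induces. In a doubly invertible model, $U$ can therefore be recovered from $(Z,X)$ and $V$ from $(X,Y)$.

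**Definition 2** (Irrefutability). *A first stage is* irrefutable *in a class of models if, for every outcome distribution, some model in the class generates the resulting law of $(Y,X,Z)$.*

If a first stage is irrefutable, no test of the class has power above its size against any law with that first stage. When we say that a law *refutes* a class, we mean that no model in the class generates it. This is a statement about the population, and it concerns validity and invertibility jointly.

The closest work is on Pearl's conjecture: Pearl (1995), Bonet (2001), and Gunsilius (2018, 2021). The approach of Pearl and Gunsilius makes $g$ one-to-one in $z$ and includes $U$ in $V$, so that $h$ can reconstruct the instrument. The resulting $h$ is not invertible in general. The same point $(x,y)$ is reached under different values of $z$ by different values of $u$, and hence of $v$. A different construction is needed here.

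A second strand obtains testable implications from other restrictions. These include discrete treatments (Pearl 1995, Kitagawa 2015, Kaido & Ponomarev 2025), continuity or monotonicity in the observables (Gunsilius 2021), monotonicity in both unobservables (d'Haultfœuille & Février 2015), and additive errors (Guo et al. 2024).

A third strand uses invertibility, together with order or smoothness conditions, for identification (Chernozhukov & Hansen 2005, Imbens & Newey 2009, Torgovitsky 2015, Nasr-Esfahany, Alizadeh & Shah 2023). We know of no earlier characterization of when double invertibility alone is refutable.

## 3 First result: Testable implications of invertibility

Double invertibility implies a constraint that involves neither $g$ nor $h$.

**Theorem 1** (Entropy identity). *Suppose that the data are generated by a doubly invertible model and that $E\log q_Z(Y\mid X)<\infty$. Then for every bounded Borel function $a$,*

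$$E[a(Z)\mid X,Y]=0\quad\Longrightarrow\quad E\big[a(Z)\log q_Z(Y\mid X)\big]=0. \tag{2}$$

Thus every linear relation among the laws $P_z$ must also hold among the conditional differential entropies $H(Y\mid X,Z=z)$.

For smooth $h$ the reason is the change-of-variables formula for entropy, a familiar tool in causal discovery (Zhang & Hyvärinen 2009). It gives
$$H(Y\mid X,Z=z)=H(V\mid U)+E\big[\log|\partial_vh(X,V)|\;\big|\;Z=z\big].$$
The first term does not depend on $z$. The second is linear in $P_z$, because $V$ is a function of $(X,Y)$. Our proof needs neither derivatives nor a density for $(U,V)$.

**Running example (1).** A trial assigns one of three encouragements $z\in\{-\frac12,0,\frac12\}$ and records a dose $X$ and a response $Y$ with density $1+z(x+y-1)$. The three laws satisfy a linear relation with coefficients $(1,-2,1)$. The mean of $\log q_z(Y\mid X)$ is zero in the middle arm and positive in the other two. So this positive polynomial density refutes double invertibility, whatever the dimension of the unobservables. $\triangle$

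The same obstruction arises from linear relations in the first stage alone.

**Corollary 1.** *Let $Z$ take finitely many values and let $\sum_z a_zp_z=0$ almost everywhere. Suppose that $a_i,a_j>0$ for some $i\ne j$ with $\int\min(p_i,p_j)>0$. Then some outcome distribution with $\frac12\le q_z\le\frac32$ refutes double invertibility.*

For continuous instruments, invertibility of $h$ is already refutable.

**Proposition 1.** *If $P_Z$ is not purely atomic, then for any first-stage densities there is an outcome distribution with $\frac12\le q_z\le\frac32$ that no model with invertible $h$ generates.*

## 4 Main result: Pearl's conjecture under double invertibility

### 4.1 Outline of the problem and intuition

Let $Z$ take $K$ values. We need a variable $V=\varphi(X,Y)$ which, together with $X$, determines $Y$. It is not enough for $V$ to be independent of $Z$. Within an arm, $U$ and $X$ carry the same information. The random posterior
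$$N_z=P_z(V\in\cdot\mid X)$$
must therefore have the same *distribution* in every arm. We build $V$ one block of digits at a time, using three operations.

First, we record finitely many digits of $Y$ and hide them, slightly perturbed, among many random decoys. Someone who knows the position of the true record can read it. The posterior, however, nearly conceals that position, so its distribution is nearly the same in all arms.

Second, we remove the remaining discrepancy exactly. On an event of small probability we discard the record and draw an artificial posterior from a law that depends on $X$. Linear independence of the $p_z$ lets us adjust each arm separately. The cost does not grow with the number of decoys.

Third, we replace the auxiliary randomness by remote binary digits of $X$ and $Y$. Repeating the three operations with summable errors gives an exact solution in the limit.

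The decoy estimate is of the kind used in the convex-split lemma (Anshu, Devabathini & Jain 2017) and in privacy amplification by shuffling (Balle, Bell, Gascón & Nissim 2019). Eliminating randomization goes back to Dvoretzky, Wald & Wolfowitz (1951). Building an isomorphism by summable corrections follows the pattern of Ornstein (1970).

### 4.2 The formal result

**Theorem 2** (Representation). *Let $Z$ take the values $1,\dots,K$, and let $p_1,\dots,p_K$ be linearly independent in $L^1[0,1]$. Then for every outcome distribution, a doubly invertible model generates the law of $(Y,X,Z)$. Given any Borel $f:[0,1]\to[0,1]$ and any $\varepsilon\in(0,1)$, the model can be chosen such that*
$$P\big(|Y_x-f(x)|\le\varepsilon\big)=1\qquad\text{for every }x\in[0,1].$$

Choosing $f$ with values $0$ or $1$ at the points of interest gives the sharp bounds.

**Corollary 2** (Bounds). *Under the conditions of Theorem 2, consider all doubly invertible models that generate the data. For $x_0\neq x_1$, the infimum and supremum of $E[Y_{x_1}-Y_{x_0}]$ are $-1$ and $1$. For $0<y^*<1$, those of $P(Y_{x_0}\le y^*)$ are $0$ and $1$.*

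Since Theorem 2 holds at every dose in a single model, this is not an effect of changing $h$ on a null set of doses. The construction does place the potential outcomes at each dose in a Lebesgue null set. It shows that in this setting non-crossing paths restrict these effects only in combination with further regularity.

Without invertibility of $g$, the rank condition is not needed.

**Proposition 2.** *If $Z$ takes finitely many values, every first stage is irrefutable among models with invertible $h$.*

We can now give the characterization.

**Assumption 1.** *$P_Z$ has at most finitely many atoms. Each $p_z$ is positive almost everywhere, and distinct atoms of $P_Z$ have distinct first-stage laws.*

The restriction on atoms is the one made in Gunsilius (2018).

**Theorem 3** (Characterization). *Let Assumption 1 hold.*

*(i) The first stage is irrefutable among models with invertible $h$ if and only if $Z$ takes finitely many values.*

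*(ii) It is irrefutable among doubly invertible models if and only if $Z$ takes finitely many values and the densities $p_z$ are linearly independent.*

**Running example (2).** Keep the outcome distribution of the trial, but change the dose density in the middle arm from $1$ to $1+\eta(6x^2-6x+1)$, with $0<\eta<1$. The first-stage densities are now linearly independent. However small $\eta$ is, the data are compatible with double invertibility, and the bounds on the average treatment effect are $-1$ and $1$. $\triangle$

## 5 Unobservables with a joint density

The example shows that a violation of the entropy identity can disappear under a small perturbation. One more assumption yields a stable restriction. Say that $(U,V)$ *has a joint density* if its law $\mu$ is absolutely continuous with respect to the product $\mu_U\otimes\mu_V$ of its marginals.

**Proposition 3** (Instrumental inequality). *Let $Z$ take finitely many values, and let the data be generated by a doubly invertible model in which $(U,V)$ has a joint density. Then for all $t\in(0,1)$ and all real $(a_z)$ with $\sum_za_z=0$,*
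$$\operatorname*{ess\,inf}_{x,y}\ \sum_z a_z\,p_z(x)\,q_z(y\mid x)^t\le0. \tag{3}$$

**Running example (3).** Label the arms $1,2,3$ and take
$$p_1=1+\tfrac{2x-1}{10},\quad p_2=1,\quad p_3=1+\tfrac{6x^2-6x+1}{10},\qquad q_1=3y^2,\quad q_2=1,\quad q_3=3(1-y)^2.$$
For $t=\frac12$ and $a=(-1,2,-1)$, the sum in (3) is everywhere at least $2-1.1\sqrt3>0.09$. This violation and the linear independence of the $p_z$ both persist under uniformly small changes of the three joint densities. Every law in such a neighborhood therefore has a doubly invertible model, but none in which $(U,V)$ has a joint density. $\triangle$

The instrument in this example is weak. A sufficiently strong one restores irrefutability for positive outcome densities, even with a monotone outcome equation. For $K$ arms define the *overlap*
$$\omega=K-\int_0^1\max_zp_z(x)\,dx .$$

**Proposition 4** (Small overlap). *Let $\omega<1$ and let all $q_z(y\mid x)$ be positive. Then the data are generated by a doubly invertible model in which $(U,V)$ has a Lebesgue density on $[0,1]^2$ and every $h(x,\cdot)$ is an increasing homeomorphism of $[0,1]$. The threshold $1$ cannot be increased, already for $K=3$.*

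For a binary instrument $\omega=\int\min(p_1,p_2)$, so $\omega<1$ just says that the instrument is relevant. The proof passes conditional laws along chains of doses linked by the first stage. Torgovitsky (2015) and d'Haultfœuille & Février (2015) use such chains for identification, whereas we design them so that they never close.

## 6 Conclusion

Under Assumption 1, Pearl's conjecture extends to two invertible production functions exactly for finite instruments with linearly independent first-stage densities. For those instruments, invertibility also leaves the bounds on average effects trivial.

Two questions remain open. We do not characterize irrefutability for purely atomic instruments with infinitely many values. For unobservables with a joint density, we give a necessary condition and a sufficient condition, but no full characterization.

## A Notation

We write $|A|$ for Lebesgue measure and $[y]_j$ for the first $j$ binary digits of $y$. For a signed measure $D$, $|D|$ is its variation and $\|D\|$ is the total mass of $|D|$. The simplex of laws on $\{0,1\}^m$ is $\Delta_m$, and the uniform law on $\{0,1\}^n$ is $\upsilon_n$. Weak convergence is denoted by $\Rightarrow$.

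We use three standard facts.

1. A Borel injection between standard Borel spaces has a Borel image and a Borel inverse. Every standard Borel space admits a Borel injection into the ternary Cantor set $\mathcal N$ (Kechris 1995, section 15).
2. Two nonatomic finite measures of equal mass on standard Borel spaces are isomorphic modulo null sets (Kechris 1995, Theorem 17.41).
3. The range of a finite vector of nonatomic finite measures is convex (Lyapunov's theorem; Aliprantis & Border 2006, Theorem 13.33).

If $h$ is invertible, define $\varphi(x,y)=v$ when $y=h(x,v)$. When there is no such $v$, let $\varphi(x,y)$ be $y$, viewed in a disjoint copy of $[0,1]$. By fact 1, $\varphi$ is Borel. Every $\varphi(x,\cdot)$ is injective, and $V=\varphi(X,Y)$. Likewise, if $g$ is invertible then $\sigma(Z,X)=\sigma(Z,U)$.

## B Proofs omitted from the main text

### B.1 Proof of Theorem 1

Choose refining finite Borel partitions $\mathcal P_n$ of the target space of $\varphi$ that together separate points. Let $V_n$ be the cell containing $V$. Let $\Gamma_n(x,y)$ be the cell containing $y$ in the partition $\varphi(x,\cdot)^{-1}\mathcal P_n$ of $[0,1]$. Write $Q_{x,z}$ for the law with density $q_z(\cdot\mid x)$, and set
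$$A_n=-\log Q_{X,Z}(\Gamma_n(X,Y)),\qquad B_n=-\log|\Gamma_n(X,Y)|,\qquad \ell_n=B_n-A_n .$$

The law of $V_n$ given $(X,Z)$ is its law given $(U,Z)$, which is its law given $U$. Hence $A_n$ is almost surely a function of $(U,V)$, and so it is independent of $Z$. It is nonnegative, with mean at most $\log\#\mathcal P_n$.

Next, summing over the cells $\Gamma$ of $\varphi(X,\cdot)^{-1}\mathcal P_n$,
$$E[\ell_n\mid X,Z]=\sum_\Gamma Q_{X,Z}(\Gamma)\log\frac{Q_{X,Z}(\Gamma)}{|\Gamma|}.$$
By Jensen's inequality, this lies between $0$ and $\int q_Z(y\mid X)\log q_Z(y\mid X)\,dy$. Since $\varphi(x,\cdot)$ is injective, the partitions separate the points of $[0,1]$ and hence generate its Borel sets. Martingale convergence and Fatou's lemma show that $E[\ell_n\mid X,Z]$ converges to that upper bound.

The inequality $\log^+s\le s$ gives $E\ell_n^-\le1$. Thus $\ell_n$ and $B_n$ are integrable.

Now let $E[a(Z)\mid X,Y]=0$. Then $Ea(Z)=0$, so $E[a(Z)A_n]=0$ by independence. Also $E[a(Z)B_n]=0$, since $B_n$ is a function of $(X,Y)$. Therefore $E\big[a(Z)E[\ell_n\mid X,Z]\big]=0$ for all $n$, and dominated convergence gives (2). $\square$

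### B.2 Proof of Corollary 1

Put $c(x)=\frac12\min\{a_ip_i(x),a_jp_j(x)\}$. Where $c(x)>0$, set
$$q_i(y\mid x)=1+\frac{c(x)(2y-1)}{a_ip_i(x)},\qquad q_j(y\mid x)=1-\frac{c(x)(2y-1)}{a_jp_j(x)} .$$
In all other cases set $q_z=1$. Then $\sum_za_zp_zq_z=0$, so $a(z)=a_z/P(Z=z)$ satisfies the premise of (2). But
$$E[a(Z)\log q_Z(Y\mid X)]=\sum_{z\in\{i,j\}}a_z\iint p_zq_z\log q_z>0,$$
because $\int q\log q>0$ for every nonuniform density $q$ on $[0,1]$. $\square$

### B.3 Proof of Proposition 1

Let $\pi\ne0$ be the nonatomic part of $P_Z$. The map $z\mapsto p_z$ is Borel into the separable space $L^1[0,1]$. Choose a density $p_*$ in the support of the image of $\pi$.

By nonatomicity there are sets $F_n\subset\{z:\|p_z-p_*\|_1<1/n\}$ with $0<\pi(F_{n+1})\le\pi(F_n)/3$. The sets $E_n=F_n\setminus\bigcup_{k>n}F_k$ are disjoint and have positive measure.

Consider the countable family of conditional densities consisting of $1$ and the functions
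$$1+\tfrac12\,\mathbf 1_I(x)\big(\mathbf 1_J(y)-|J|\big),\qquad I,J\text{ dyadic intervals}.$$
List it as $k_1,k_2,\dots$, with every member occurring infinitely often. Set $q_z=k_n$ on $E_n$ and $q_z=1$ elsewhere.

Suppose that a model with invertible $h$ generates this law. Let $A=\varphi^{-1}(B)$ for a Borel set $B$. Then $P_z(A)=P(V\in B)$ for almost every $z$, so
$$\Big|\iint_Ap_*k_n-P(V\in B)\Big|\le1/n .$$
Hence $\iint_Ap_*k=P(V\in B)$ for every member $k$ of the family. Subtracting the case $k=1$ and writing $A_x$ for the section of $A$, we get
$$\int_Ip_*(x)\big(|A_x\cap J|-|A_x||J|\big)\,dx=0\qquad\text{for all dyadic }I,J.$$
For $p_*$-almost every $x$, the indicator of $A_x$ is thus almost everywhere constant. Letting $B$ run through a countable separating family shows that $\varphi(x,\cdot)$ is almost everywhere constant for $p_*$-almost every $x$. This contradicts its injectivity. $\square$

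### B.4 Proof of Theorem 2

We first show that it suffices to recover the variables almost surely.

**Lemma 1.** *Let $A\in[0,1]$ have a conditional density given $R$. Let $B=\beta(R,A)$ and $A=\alpha(R,B)$ almost surely, with Borel maps on standard Borel spaces. Then $A=\tilde\alpha(R,B)$ almost surely for a Borel $\tilde\alpha$ such that every $\tilde\alpha(r,\cdot)$ is injective. Given a Borel $f$ with values in $[0,1]$ and $\varepsilon\in(0,1)$, one can arrange that $|\tilde\alpha(r,b)-f(r)|\le\varepsilon$ whenever $b$ is outside the range of $\beta(r,\cdot)$.*

*Proof.* Let $\iota$ be a Borel injection of the space of $B$ into $\mathcal N$, and put $\mathcal N_r=(1-\varepsilon)f(r)+\varepsilon\mathcal N$. Define
$$\tilde\alpha(r,b)=\begin{cases}\alpha(r,b)&\text{if }\beta(r,\alpha(r,b))=b\text{ and }\alpha(r,b)\notin\mathcal N_r,\\ (1-\varepsilon)f(r)+\varepsilon\iota(b)&\text{otherwise.}\end{cases}$$
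Each branch is injective in $b$, and their ranges are disjoint. Since $|\mathcal N_r|=0$, the first branch applies to $(R,B)$ almost surely. $\square$

**Codes.** Enlarge each $P_z$ by two sequences $S$ and $T$ of uniform variables, independent of each other and of $(X,Y)$. Call $S$ *public* and $T$ *private*. In this subsection $P=K^{-1}\sum_zP_z$.

A *code* of size $(m,n)$ is a pair $C=(V,\xi)$ of Borel functions
$$V=V(X,Y,S,T)\in\{0,1\}^m,\qquad \xi=\xi(X,S)\in\{0,1\}^n,$$
that use finitely many coordinates of $S$ and $T$. New random draws always use fresh coordinates. The *posterior* of the code in arm $z$ is $N_z=P_z(V\in\cdot\mid X,S)\in\Delta_m$. Let $\Lambda_z$ be the law of $(N_z,\xi)$ under $P_z$.

- A code is *pure* if it uses neither $S$ nor $T$.
- It is *balanced* if there is a law $\Lambda$ on $\Delta_m$ with $\Lambda_z=\Lambda\otimes\upsilon_n$ for every $z$.
- It *extends* another code on the event that both strings of the other are prefixes of its own.

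Truncations of balanced codes are balanced. For two codes of the same size,
$$E_z\|N_z-N_z'\|\le2P_z(V\ne V')\le2K\,P(C\ne C'). \tag{4}$$

By linear independence, the map $b\mapsto(\int bp_z)_z$ from bounded Borel functions to $\mathbb R^K$ is onto. Fix bounded $b_1,\dots,b_K$ with $\int b_kp_z=\mathbf 1\{k=z\}$, and put $M=\max_k\sup|b_k|$. This is the only use of linear independence.

**Lemma 2** (Exact repair). *Let $C$ have size $(m,n)$, and suppose that $\|\Lambda_z-\Lambda\otimes\upsilon_n\|\le\eta$ for all $z$ and some law $\Lambda$. Then there is a balanced code $C'$ of the same size with $P(C'\ne C)\le2^nKM\eta$.*

*Proof.* Put $D_z=\Lambda\otimes\upsilon_n-\Lambda_z$, a signed measure of total mass zero. Let $\rho$ be the product of the $\Delta_m$-marginal of $M\sum_k|D_k|$ with counting measure on $\{0,1\}^n$. Then $\rho\ge M\sum_k|D_k|$, and the mass $c$ of $\rho$ is at most $2^nKM\eta$. If $c=0$ there is nothing to prove. Otherwise
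$$\rho_x=\rho+\sum_kb_k(x)D_k$$
is a nonnegative measure of mass $c$ for every $x$.

Toss a public coin with success probability $c/(1+c)$. On failure, keep $C$. On success, draw $(\nu,\xi')$ publicly from $\rho_X/c$, and draw $V'$ privately from $\nu$. The posterior is then $\nu$ in every arm. Therefore
$$\Lambda_z'=\frac{\Lambda_z+\int\rho_x\,p_z(x)\,dx}{1+c}=\frac{\Lambda_z+\rho+D_z}{1+c}=\frac{\Lambda\otimes\upsilon_n+\rho}{1+c}.$$
This does not depend on $z$, and it is a product with second factor $\upsilon_n$. $\square$

The bound in Lemma 2 does not depend on $m$, which is essential in Lemma 4.

**Lemma 3** (Repair of weak errors). *Let $C^i$ be codes of a fixed size $(m,n)$, $m\ge1$, with $\Lambda_z^i\Rightarrow\Lambda\otimes\upsilon_n$ for every $z$. For each $\eta>0$ and all large $i$, there is a balanced code that differs from $C^i$ with $P$-probability at most $\eta$.*

*Proof.* Fix $0<\delta<\min(\eta,1)$. Draw $\kappa$ publicly and uniformly from $\Delta_m$. Using a private coin, replace $V^i$ with probability $\delta$ by a private draw from $\kappa$. The posterior becomes $(1-\delta)N_z^i+\delta\kappa$.

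The law of $(1-\delta)\nu+\delta\kappa$ is uniform on a translate of $\delta\Delta_m$, so it depends continuously on $\nu$ in total variation. By Skorokhod's representation and dominated convergence, the new laws $\Lambda_z^i$ converge in total variation to $\Lambda^\delta\otimes\upsilon_n$. Here $\Lambda^\delta$ is the law of $(1-\delta)\nu+\delta\kappa$ when $\nu\sim\Lambda$ is independent of $\kappa$. For large $i$, Lemma 2 balances the code at a further cost of at most $\eta-\delta$. $\square$

**Lemma 4** (Decoys). *Let $C$ be balanced of size $(m,n)$, let $j\ge1$, and let $\eta\in(0,1)$. There are a balanced code $C'$ of size $(m',n+1)$, with $m'>m$, and a Borel function $d$ such that*
$$P(C'\text{ does not extend }C)\le\eta,\qquad P\big(d(S,V')\ne[Y]_j\big)\le\eta .$$

*Proof.* Put $\delta=\eta/2$. Let $\mathcal L$ be the convex set of stochastic matrices with rows indexed by $\{0,1\}^m$ and columns by $\{0,1\}^j$. Let $e$ be its dimension and $\lambda$ its uniform law. Write $S^\circ$ for the public coordinates used by $C$. Choose Borel $L_z=L_z(X,S^\circ)\in\mathcal L$ such that
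$$P_z(V=v,\ [Y]_j=w\mid X,S)=N_z(v)L_z(v,w).$$

Draw publicly a uniform index $I\in\{1,\dots,J\}$ and independent $\kappa_1,\dots,\kappa_J\sim\lambda$. Draw privately and independently $W_i\sim\kappa_i(V,\cdot)$ for $i\le J$. Then, using a private coin, overwrite $W_I$ by $[Y]_j$ with probability $1-\delta$. In arm $z$, the posterior of $(V,W_1,\dots,W_J)$ is
$$(v,w_1,\dots,w_J)\mapsto N_z(v)\prod_{i=1}^JL^i(v,w_i), \tag{5}$$
where $L^i=\kappa_i$ for $i\ne I$ and $L^I=(1-\delta)L_z+\delta\kappa_I$. This is one fixed function of $(N_z,L^1,\dots,L^J)$, and the function involves neither $z$ nor $I$.

Given $(X,S^\circ)$, the list $(L^1,\dots,L^J)$ has density $J^{-1}\sum_i\psi(L^i)$ with respect to $\lambda^{\otimes J}$. Here $\psi$ is $\delta^{-e}$ times the indicator of $(1-\delta)L_z+\delta\mathcal L\subset\mathcal L$. We have $\int\psi\,d\lambda=1$ and $\int\psi^2d\lambda=\delta^{-e}$, so the Cauchy–Schwarz inequality gives
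$$\int\Big|\frac1J\sum_i\psi(L^i)-1\Big|\,d\lambda^{\otimes J}\le(\delta^eJ)^{-1/2}.$$

The pair $(N_z,\xi)$ is a function of $(X,S^\circ)$ with law $\Lambda\otimes\upsilon_n$. The law of $(N_z,\xi,L^1,\dots,L^J)$ is therefore within $(\delta^eJ)^{-1/2}$ of $\Lambda\otimes\upsilon_n\otimes\lambda^{\otimes J}$ in every arm.

Append a public fair bit to $\xi$. By (5), the enlarged code satisfies the hypothesis of Lemma 2 with error $(\delta^eJ)^{-1/2}$. Choose $J$ so large that the repair costs at most $\delta$, and let $C'$ be the repaired code. Let $d$ read the block in position $I$. It returns $[Y]_j$ unless the overwrite was skipped or the repair changed the code. This has probability at most $2\delta$. $\square$

**Lemma 5** (Purification). *Let $C$ be a code, and let $d(S,V)$ and $H(X,Y)$ be finite-valued Borel functions. There are pure codes $C^i$ of the same size and Borel functions $d^i$ such that $\Lambda_z^i\Rightarrow\Lambda_z$ for every $z$, and the $P$-law of $(H,C^i,d^i(X,V^i))$ converges to that of $(H,C,d(S,V))$.*

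*Proof.* A finite-valued Borel function can be approximated in probability by functions of finitely many binary digits of its arguments. Apply this to $V$, to $\xi$, and to $S\mapsto d(S,\cdot)$. By (4) and a diagonal argument, we may assume that $S$ and $T$ enter only through two strings $\sigma$ and $\tau$ of $r$ fair bits each.

Let $\theta_i(x)$ be the string of binary digits $i+1,\dots,i+r$ of $x$. For $F\in L^1[0,1]$ and $s\in\{0,1\}^r$,
$$\int F(x)\mathbf 1\{\theta_i(x)=s\}\,dx\longrightarrow2^{-r}\int F(x)\,dx. \tag{6}$$
Indeed, for dyadic step functions equality holds for all large $i$, and these functions are dense. The analogous statement holds on the square for $(\theta_i(x),\theta_i(y))$.

Define $C^i$ and $d^i$ by substituting $\theta_i(X)$ for $\sigma$ and $\theta_i(Y)$ for $\tau$. The version of (6) on the square gives the convergence of the $P$-laws.

For each $x$, each string $s$, and each $v$, (6) applied in $y$ gives
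$$\int\mathbf 1\{V(x,y,s,\theta_i(y))=v\}\,q_z(y\mid x)\,dy\longrightarrow N_z(x,s)(v).$$
There are finitely many $s$, so $N_z^i(x)-N_z(x,\theta_i(x))\to0$ for every $x$. For continuous $\Psi$, (6) applied in $x$ gives
$$\int\Psi\big(N_z(x,\theta_i(x)),\xi(x,\theta_i(x))\big)\,p_z(x)\,dx\longrightarrow\int\Psi\,d\Lambda_z .$$
These two facts imply $\Lambda_z^i\Rightarrow\Lambda_z$. $\square$

*Proof of Theorem 2.*

**Step 1: iteration.** Put $\delta_n=2^{-n}$. We construct pure codes $C_n=(V^n,\xi^n)$ of sizes $(m_n,n)$ with $m_n$ strictly increasing, balanced codes $\tilde C_n$ of the same sizes, and functions $d_n$, such that

- (a) $P(\tilde C_n\ne C_n)\le\delta_n$;
- (b) $P(d_n(X,V^n)\ne[Y]_n)\le\delta_n$;
- (c) $P(C_{n+1}\text{ does not extend }C_n)\le2\delta_n$.

Start with empty strings at $n=0$. Given stage $n$, apply Lemma 4 to $\tilde C_n$ with $j=n+1$ and $\eta=\delta_n/4$. The resulting balanced code fails to extend $C_n$ with probability at most $5\delta_n/4<2\delta_n$. Its decoding error is at most $\delta_n/4<\delta_{n+1}$.

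Apply Lemma 5 to this code with $H=(C_n,[Y]_{n+1})$. All sufficiently late pure codes satisfy (c), and satisfy (b) at stage $n+1$. By Lemma 3, they also satisfy (a) at stage $n+1$ for some balanced code. Take one of them as $C_{n+1}$.

**Step 2: the limit.** By (c) and the Borel–Cantelli lemma, the digits of $C_n$ stabilize almost surely. Taking digitwise upper limits defines Borel functions $V^\infty(X,Y)$ and $\xi^\infty(X)$ with values in $\{0,1\}^{\mathbb N}$. By (b) and Borel–Cantelli, $Y$ is almost surely a Borel function of $(X,V^\infty)$. These statements hold under every $P_z$, because $P_z\le KP$.

The limit fails to extend $\tilde C_n$ with probability at most $\delta_n+\sum_{k\ge n}2\delta_k=5\delta_n$. Each finite truncation of the limit is thus a limit in probability of balanced codes. By (4), it is itself balanced.

Put $N_z^\infty=P_z(V^\infty\in\cdot\mid X)$. The finite truncations determine the law of $(N_z^\infty,\xi^\infty)$. Under $P_z$ this law therefore does not depend on $z$, and $\xi^\infty$ is a sequence of fair bits independent of $N_z^\infty$.

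**Step 3: the unobservables.** Split $\xi^\infty$ into its odd digits $\xi'$ and its even digits $\xi''$, and put $\Theta_z=(N_z^\infty,\xi')$. Under $P_z$, the function $\xi''$ of $X$ has a nonatomic law and is independent of $\Theta_z$. Hence the conditional distribution function $F_z(\cdot\mid\Theta_z)$ of $X$ is almost surely continuous.

It follows that $R_z=F_z(X\mid\Theta_z)$ is uniform and independent of $\Theta_z$, and that $X$ is almost surely the corresponding conditional quantile. Define
$$U=(\Theta_Z,R_Z),\qquad V=(V^\infty,\xi').$$
Then $U$ is a function of $(Z,X)$, and $X$ is almost surely a function of $(Z,U)$. The law of $U$ is the same in every arm.

In arm $z$, conditioning on $U$ is the same as conditioning on $X$. So the conditional law of $V$ given $U$ is the product of $N_z^\infty$ and the point mass at $\xi'$. This is the same function of $U$ in every arm. Thus $(U,V)\perp\!\!\!\perp Z$.

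**Step 4: the production functions.** Lemma 1 with $(R,A,B)=(Z,X,U)$ gives an invertible $g$. With $(R,A,B)=(X,Y,V)$ and the given $f$ and $\varepsilon$, it gives an invertible $h$.

For each fixed $x$, the range of $y\mapsto(V^\infty(x,y),\xi'(x))$ lies in $\{0,1\}^{\mathbb N}\times\{\xi'(x)\}$. This set is null for the law of $V$, because $\xi'$ has a nonatomic law. The last assertion of Lemma 1 gives $|h(x,V)-f(x)|\le\varepsilon$ almost surely. $\square$

### B.5 Proof of Proposition 2

Let $Y^{(n)}$ be the $n$th binary digit of $Y$. We define recursively
$$V^{(n)}=Y^{(n)}+\mathbf 1_{B_w}(X)\pmod 2,\qquad w=(V^{(1)},\dots,V^{(n-1)}).$$
For each word $w$, use Lyapunov's theorem to choose $B_w$ so that it bisects each of the $2K$ nonatomic measures
$$B\mapsto P_z\big(X\in B,\ (V^{(1)},\dots,V^{(n-1)})=w,\ Y^{(n)}=i\big),\qquad z\le K,\ i\in\{0,1\}.$$
Then $V=(V^{(n)})_n$ is a sequence of fair bits in every arm, and $(X,V)$ determines $Y$. Lemma 1 gives an invertible $h$ with $Y=h(X,V)$.

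Take $U=(V,R)$ with an independent uniform $R$. Let $g(z,(v,r))$ be the $r$-quantile of $X$ given $V=v$ under $P_z$. This model reproduces the law of $(X,V)$, and hence of $(X,Y)$, in every arm. $\square$

### B.6 Proof of Theorem 3

Sufficiency is Proposition 2 for (i) and Theorem 2 for (ii).

If $Z$ does not take finitely many values, then by Assumption 1 its law is not purely atomic. Proposition 1 then applies to both classes.

It remains to treat a finite instrument with $\sum_za_zp_z=0$ for some $a\ne0$. Integration gives $\sum_za_z=0$. If only two coefficients were nonzero, two first-stage laws would coincide. So at least three are nonzero, and after a change of sign two are positive. The corresponding densities overlap because they are positive, and Corollary 1 applies. $\square$

### B.7 Proof of Proposition 3

For probability measures $\alpha,\beta$ dominated by $\gamma$, the Hellinger integral
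$$\mathcal H_t(\alpha,\beta)=\int\Big(\frac{d\alpha}{d\gamma}\Big)^t\Big(\frac{d\beta}{d\gamma}\Big)^{1-t}d\gamma$$
is at most one and does not depend on $\gamma$. By fact 1, it is unchanged when both measures are pushed forward by a Borel injection.

The map $(u,v)\mapsto\big(g(z,u),h(g(z,u),v)\big)$ is such an injection. It sends $\mu$ to $P_z$. It sends $\mu_U\otimes\mu_V$ to $p_z(x)\,dx\,R_x(dy)$, where $R_x$ is the law of $Y_x$. Let $r(x,y)$ be the density of the absolutely continuous part of $dx\,R_x(dy)$. Then for every $z$,
$$\iint p_z(x)\,q_z(y\mid x)^t\,r(x,y)^{1-t}\,dx\,dy=\mathcal H_t(\mu,\mu_U\otimes\mu_V).$$
The right side is positive because $(U,V)$ has a joint density. Hence $r>0$ on a set of positive measure. Multiplying by $a_z$ and summing gives
$$\iint r^{1-t}\sum_za_zp_zq_z^t=0,$$
which is impossible if (3) fails. $\square$

### B.8 Proof of Proposition 4

In this proof $P_z(A)$ means $\int_Ap_z$. Let $E_k$ be the set of $x$ at which $k$ is the smallest maximizer of $z\mapsto p_z(x)$. Then $\sum_zP_z(E_z^c)=\omega$.

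Put $w_n=(1-\omega)\omega^n$ for $n\ge0$, with $0^0=1$. By repeated use of Lyapunov's theorem, there are disjoint sets $A_0,A_1,\dots$ with
$$P_z(A_n\cap E_k)=w_nP_z(E_k)\qquad\text{for all }z,k,n.$$
Partition $[0,1)$ into intervals $I_n$ of length $w_n$. Since $\sum_zP_z(A_n\setminus E_z)=w_{n+1}$, we can split $I_{n+1}$ into intervals $I_{n+1,z}$ of length $P_z(A_n\setminus E_z)$.

*The first stage.* For each $z$ we define an isomorphism $\gamma_z$ from $P_z$ to Lebesgue measure, modulo null sets. We proceed by induction on $n$, using fact 2.

The image of $A_0\cup\dots\cup A_{n-1}$ lies in $I_0\cup\dots\cup I_n$ and leaves a set of measure $w_n$ unused there. Map $A_n\cap E_z$, which has mass at most $w_n$, into that unused set. Map $A_n\setminus E_z$ onto $I_{n+1,z}$. This continues the induction.

*The outcome equation.* Let $\mathcal G$ be the group of increasing homeomorphisms of $[0,1]$ that are absolutely continuous together with their inverses. The distribution function $G_{x,z}$ of $q_z(\cdot\mid x)$ belongs to $\mathcal G$.

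Set $F_u=\mathrm{id}$ for $u\in I_0$. Once $F_u\in\mathcal G$ is defined on $I_0\cup\dots\cup I_n$, put
$$\varphi_x=F_{\gamma_k(x)}^{-1}\circ G_{x,k}\quad(x\in A_n\cap E_k),\qquad F_{\gamma_z(x)}=G_{x,z}\circ\varphi_x^{-1}\quad(x\in A_n\setminus E_z).$$
The first formula is meaningful $P_k$-almost everywhere. It is therefore meaningful in every arm, since $p_z\le p_k$ on $E_k$. The second defines $F_u$ exactly once for almost every $u\in I_{n+1}$. Use the identity on the remaining null sets. All these maps are jointly Borel.

By construction, in arm $z$ the variable $\varphi_X(Y)$ has conditional distribution function $F_{\gamma_z(X)}$ given $X$. Hence $(U,V)=(\gamma_Z(X),\varphi_X(Y))$ has density $F_u'(v)$ in every arm. Take $h(x,v)=\varphi_x^{-1}(v)$, and obtain $g$ from Lemma 1.

*The threshold.* For $b\in(\frac12,1)$, let $p_1$ and $p_3$ be uniform on $[0,b]$ and $[1-b,1]$, and let $p_2=(p_1+p_3)/2$. Then $\omega=3-1/b$, which decreases to $1$ as $b\downarrow\frac12$. Corollary 1 with $a=(1,-2,1)$ gives positive outcome densities that no doubly invertible model generates. $\square$
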